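\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\bos}{\textsc{bos}}
\newcommand{\sep}{\textsc{sep}}
\newcommand{\Soft}{\mathsf{Soft}}
\newcommand{\Sharp}{\mathsf{Sharp}}
\newcommand{\cls}[1]{\mathsf{#1}}
\newcommand{\co}[1]{\mathsf{#1}}

\title{A Stack in the Rounding Error:\\
Left-to-Right Floating-Point Transformers with Logarithmic Precision\\
and Unbounded Chain of Thought Decide Exactly PSPACE}
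\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can floating-point attention store, and can it overwrite what it has stored?
We answer both questions for causally masked transformers without positional embeddings whose attention sums are rounded from left to right.
The weights are fixed, decoding is greedy, and only the precision $p$ varies.
The key fact is that floating-point addition implements a stack: adding one of two constants pushes a bit, subtracting it pops the bit, and up to $2^{p-6}$ bits can be read back by varying the first summand.
For every Turing machine, we obtain one transformer with two softmax attention layers and no normalization that simulates every computation in space $S$ (input included), however long, once $p\ge\log_2S+6$.
It follows that, with precision logarithmic in the input length $n$ and a chain of thought of unrestricted length, these transformers decide exactly $\cls{PSPACE}$.
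Under sharp attention, which drops every term that leaves the normalizer unchanged, and with query normalization allowed, they decide exactly $\cls P$.
We also locate the necessary precision up to an additive constant at each depth.
With $\log_2n+7$ bits, every language in deterministic linear space is decidable.
With fewer than $\log_2n-\log_2L-5$ bits, no transformer with $L$ attention layers decides parity, at any width and with any chain of thought.
\end{abstract}

\section{Introduction}

We study what a transformer can compute when it generates intermediate tokens before answering and rounds after every operation.
\citet{nowak2026compositional} showed that a causally masked floating-point transformer without positional embeddings is a finite-state machine.
Its state is a table with one accumulator for each head and each possible query.
They also showed that one numerical detail changes the algebra of this table.
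\emph{Sharp} attention ignores a term that is too small to change the normalizer, and its transition semigroup is $\mathcal R$-trivial.
Ordinary \emph{soft} attention lets such a term change the numerator, and its semigroup is aperiodic but need not be $\mathcal R$-trivial.

At a single precision, both semantics stay within the star-free languages.
Such a bound does not measure the capacity of the machine, since every physical computer is finite-state too.
With $p$-bit numbers, an activation vector has $O(p)$ bits and the table has $2^{O(p)}$.
Can a transformer with fixed weights use exponentially many of these bits, and can it reuse them?
There is a reason to doubt it.
Simulations of Turing machines usually retrieve a tape cell by concentrating attention on one position, and softmax with bounded scores cannot do so in a long context.

We show that exponentially many bits can be used and reused, with attention that is almost uniform.
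Consider a head that gives weight $1$ to every token but the first.
In exact arithmetic, the later tokens affect its numerator only through their sum.
In floating-point arithmetic, the numerator is a \emph{function} of the first summand, and this function has room for far more information.
We prove that it holds a stack (Lemma~\ref{lem:stack}).
A push or a pop costs one addition, and a query reads the top of the stack by choosing the weight of the first token.

Two stacks make a tape.
Every Turing machine is therefore simulated by a fixed transformer with two attention layers, at a precision that is logarithmic in the space used and independent of the running time (Theorem~\ref{thm:simulation}).
Together with matching upper bounds, this gives the algebraic distinction above an exact meaning in complexity theory.
With $O(p)$ bits of precision and $p\ge\log_2 n$, soft attention captures \emph{space} $2^{O(p)}$, and sharp attention captures \emph{time} $2^{O(p)}$ (Theorem~\ref{thm:classes}).
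At logarithmic precision, the two semantics decide the same languages if and only if $\cls P=\cls{PSPACE}$.
We further show that the transition from failing at parity to deciding all of linear space takes place within $O(1)$ bits of $p=\log_2n$ (Theorem~\ref{thm:threshold}), and that moving one term to the end of each sum can shrink the memory from exponential to linear in $p$ (Theorem~\ref{thm:memory}).

The constructions use explicit affine maps and one ReLU block, so they need no free-wiring assumption.
They do rely on left-to-right accumulation, an accurate exponential, and greedy decoding, and they do not normalize the residual stream.
The lower bound for sharp attention also normalizes queries.
The chains of thought that reach $\cls{PSPACE}$ may be exponentially long.

\section{Arithmetic Preliminaries}

\begin{definition}\label{def:format}
For each \defn{precision} $p\ge8$, let $\F_p$ be a binary floating-point format with $p$ significand bits and subnormal numbers, whose exponent limits $-e_{\min}$ and $e_{\max}$ lie between $5p$ and $2^p$.
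We write $u=2^{-p}$.
The map $\fl$ rounds a real number to the nearest element of $\F_p$, with ties to even.
Sums, products, quotients, and square roots are rounded by $\fl$, and $x/0=0$.
The \defn{exponential} is a nonnegative map $\exp_p\colon\F_p\to\F_p$ such that
\begin{equation}\label{eq:exp}
 \exp_p(s)=\fl(y)\quad\text{for some real $y$ with }|y-e^s|\le u/8,\qquad\text{whenever }-1\le s\le0.
\end{equation}
Given $p$, the exponent limits and $\exp_p$ are computable in time $2^{O(p)}$.
\end{definition}

The formats bfloat16, binary32, and binary64 meet the range conditions, and a correctly rounded exponential satisfies \eqref{eq:exp}.
Our constructions never overflow or divide by zero.
Note that $\exp_p(0)=1$.

We use the following standard facts.
Rounding is nondecreasing and odd.
In the normal range, it commutes with scaling by powers of two and has relative error at most $u$.
For floats $x$ and $y$, the number $\fl(x-y)$ has the sign of $x-y$.
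The gap between a float $x$ and either neighbor is at least $u|x|$, and adjacent gaps differ by a factor of at most two.
Finally, $\fl(2^p+1)=2^p$.

The spacing of floats doubles at $1$.
Call $x$ the \defn{offset} of the number $1+xu$.
The floats in $[1/2,2]$ have the offsets
\begin{equation}\label{eq:grid}
 -2^{p-1},\ \dots,\ -3,\ -2,\ -1,\ 0,\ 2,\ 4,\ 6,\ \dots,\ 2^p .
\end{equation}

\section{Floating-Point Transformers}

We adopt the four assumptions of \citet{nowak2026compositional}, with the precision as a parameter, and add a fifth for generation.
\begin{itemize}
\item \textbf{F}: An entire run uses one format $\F_p$.
\item \textbf{M}: Position $t$ attends to positions $0,\dots,t$.
\item \textbf{P}: No map receives a position index.
\item \textbf{E}: Every sum is accumulated from left to right.
\item \textbf{G}: The next token has the largest logit, with ties resolved by a fixed order.
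\end{itemize}

\subsection{Attention Types}

\begin{definition}[Soft and sharp attention]
For a query $q$, a \defn{soft} head starts from $(N,D)=(0,0)$ and processes each key--value pair $(k,v)$ by
\begin{equation}\label{eq:update}
 \omega=\exp_p(\langle q,k\rangle),\qquad N\leftarrow\fl\bigl(N+\fl(\omega v)\bigr),\qquad D\leftarrow\fl(D+\omega).
\end{equation}
It returns $\fl(N/D)$.
Vector operations act coordinatewise.
A \defn{sharp} head skips the update whenever $\fl(D+\omega)=D$.
\end{definition}

Both semantics are taken from \citet{nowak2026compositional}, as is the \defn{table} of a head: the map that sends every possible query $q$ to its current pair $(N,D)$.

\subsection{Architecture and Decoding}

\begin{definition}[Transformer]
A \defn{transformer} consists of a finite vocabulary $V$, a token embedding, a sequence of sublayers with residual connections, and an affine map to logits.
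A sublayer is either a two-layer ReLU network or an \defn{attention layer}, which has finitely many heads with affine query, key, and value maps, followed by an output projection.
A head may use \defn{query normalization}, which replaces $q$ by $q/\sqrt{\sum_iq_i^2}$, with no stabilizing constant.
A transformer without normalization is \defn{plain}.
All parameters are rational numbers that depend neither on $p$ nor on the input.
They are rounded to $\F_p$ before a run.
\end{definition}

Our upper bounds and impossibility results remain valid, with the same proofs, if one adds other position-wise operations computable in time $2^{O(p)}$, such as layer normalization.

On input $w\in\Sigma^n$, the transformer reads the prompt $\bos\,w\,\sep$ at positions $0,\dots,n+1$.
It then appends tokens according to \textbf G until it emits a stop token.
Each stop token is either accepting or rejecting.

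\begin{definition}\label{def:classes}
Let $s(n)\ge\log_2(n+2)$ be integer-valued and computable in time $2^{O(s(n))}$.
A language belongs to $\Soft[s]$ if there are a transformer with soft heads and an integer $c$ such that the transformer stops with the correct answer on every input of every length $n$, at every precision $p\ge c\,s(n)$.
The class $\Sharp[s]$ is defined in the same way with sharp heads.
We write $\Soft[\log]$ and $\Sharp[\log]$ for $s(n)=\lceil\log_2(n+2)\rceil$.
\end{definition}

The precision is measured against the input alone. It does not grow as tokens are generated.

\subsection{Tables as Machine States}

\begin{proposition}\label{prop:tables}
Fix a transformer.
\begin{enumerate}
\item[(a)] Its tables occupy $2^{O(p)}$ bits. The tables and one new token determine the new tables and the next greedy token, in time $2^{O(p)}$.
\item[(b)] If its heads are sharp, every run that stops generates $2^{O(p)}$ tokens.
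\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is a quantitative form of the sufficiency of the head state in \citet{nowak2026compositional}.
We have $|\F_p|=2^{O(p)}$, and all dimensions are fixed, so there are $2^{O(p)}$ entries of $O(p)$ bits each.
Pass the new token through the sublayers in order.
At each head, compute its key and value, apply the update to every entry, and read the entry of its query.

For (b), an entry of a sharp head changes only when its denominator increases, hence at most $|\F_p|$ times.
So at most $2^{O(p)}$ steps change any table.
If $|V|+1$ consecutive generation steps change no table, some token is processed twice with the same tables.
By (a), the run is then periodic and never stops.
\end{proof}

\section{From Accumulators to Turing Machines}

\subsection{Addition as a Stack}

Our stacks hold symbols $\sigma\in\{-1,+1\}$.
We assign a summand to each operation:
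\begin{equation}\label{eq:summands}
 \text{push }\sigma\ \longmapsto\ \Bigl(3+\frac\sigma4\Bigr)u,
 \qquad\qquad
 \text{pop }\sigma\ \longmapsto\ -\Bigl(3+\frac\sigma4\Bigr)u .
\end{equation}
Below $1$, rounding makes the two pushes act alike.
Above $1$, it separates them.
An accumulator that starts below $1$ therefore ignores the symbols at the bottom of the stack and records the rest.

\begin{definition}
Let $H=2^{p-6}$.
A \defn{history} is a sequence of operations, applied to an initially empty stack, in which every pop $\sigma$ finds $\sigma$ on top and the height never exceeds $H$.
Its length is unrestricted.
\end{definition}

\begin{lemma}[Stack lemma]\label{lem:stack}
Let a history leave the stack $\sigma_1\cdots\sigma_h$, with $\sigma_h$ on top.
Add its summands in order to an accumulator, rounding after each addition.
\begin{enumerate}
\item[(a)] If $1\le i\le h$ and the initial offset is $5-3i$, the final offset is $2+\sum_{k=i}^h(3+\sigma_k)$.
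For $i=h$, this is $5+\sigma_h$.
\item[(b)] If $h=0$ and the initial offset is $4$, the final offset is $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the set of offsets
\[
 X=\{\dots,-7,-4,-1\}\cup\{2,4,6,\dots\}.
\]
All accumulator values below have offsets in $[-3H,4H+4]$, well inside the range of \eqref{eq:grid}.
We claim that push $\sigma$ maps $X$ into $X$, and that pop $\sigma$ undoes it.

Let $x\in X$ be negative.
Then $x+3\in X$.
The exact sum $x+3+\sigma/4$ is at distance $1/4$ from $x+3$, so it rounds to $x+3$.
Popping from there gives $x-\sigma/4$, which rounds to $x$.

Let $x\in X$ be positive.
Then $x'=x+3+\sigma$ is even and positive, so $x'\in X$.
The neighbors of $x$ and of $x'$ in \eqref{eq:grid} are at distance $2$.
The exact sum is $x'-3\sigma/4$, which rounds to $x'$.
Popping from there gives $x+3\sigma/4$, which rounds to $x$.
This proves the claim.

By induction on the history, an accumulator started in $X$ always has the value that it would reach by pushing only the current stack contents.
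Part (b) follows.
For (a), we have $5-3i\in X$.
The first $i-1$ pushes act on negative offsets and lead to the offset $2$.
Each remaining push acts on a positive offset and adds $3+\sigma_k$.
\end{proof}

Differences between consecutive values of $i$ in (a) recover every symbol.
Table~\ref{tab:example} shows a small case.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cccc}
\toprule
 & & push $+1$ & push $-1$ & pop $-1$ & push $+1$\\
$i$ & start & $+3.25$ & $+2.75$ & $-2.75$ & $+3.25$\\
\midrule
1 & 258 & \textbf{262} & 264 & \textbf{262} & 266\\
2 & 255 & 258 & \textbf{260} & 258 & \textbf{262}\\
3 & 252 & 255 & 258 & 255 & 258\\
\bottomrule
\end{tabular}
\caption{One history, summed from three starting values at $p=8$, in units of $u=1/256$. The row whose index equals the current height is in bold. It shows $262$ when the top symbol is $+1$ and $260$ when it is $-1$.}
\label{tab:example}
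\end{table}

An attention head chooses the starting value through the weight of \bos.
For $0\le h\le H$, define the float
\begin{equation}
 \theta_h=1-(3h+1)u\in[15/16,1).
\end{equation}

\begin{lemma}[Reading the top]\label{lem:read}
Let a soft head have two value coordinates, $\co{top}$ and $\co{mirror}$, both equal to $1+6u$ at \bos.
Suppose that all later tokens have weight $1$, that their nonzero $\co{top}$ values are the summands of a history with final stack $\sigma_1\cdots\sigma_h$, and that their $\co{mirror}$ values are the same with all stack symbols negated.
If \bos{} has weight $\theta_h$, the two numerators are $1+(5+\sigma_h)u$ and $1+(5-\sigma_h)u$ for $h\ge1$.
They are equal for $h=0$.
\end{lemma}

\begin{proof}
The product $\theta_h(1+6u)$ has offset $5-3h-\gamma$, where $\gamma=6(3h+1)u\in(0,3/8]$.
By \eqref{eq:grid}, it rounds to the offset $5-3h$ if $h\ge1$, and to $4$ if $h=0$.
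Apply Lemma~\ref{lem:stack} to the history and to its negation.
\end{proof}

\subsection{Finite Control}

The summands \eqref{eq:summands} depend on $p$, and the weights may not.
The network can compute $u$ by a classical device attributed to Kahan \citep[see][Ch.~1]{moler2004}.

\begin{lemma}\label{lem:unit}
For every vocabulary, there are an embedding and one ReLU sublayer after which the residual vector of a token $\tau$ contains its one-hot code $e_\tau$, the vector $ue_\tau$, and a coordinate $\co{unit}=u$, at every precision.
\end{lemma}

\begin{proof}
The number $\frac43\cdot2^{p-1}$ has fractional part $1/3$ or $2/3$, so $\kappa=\fl(4/3)$ equals $4/3\pm2u/3$.
Embed $\tau$ as five copies of $e_\tau$, padded with zeros.
For each token, take a hidden unit with weights $\frac43,-2,\frac43,-2,\frac43$ on the five coordinates of that token.
When the token is present, the partial sums are multiples of $2u$ of magnitude less than $2$.
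They are therefore exact, and the last is $3\kappa-4=\pm2u$.
Take a second unit with the opposite weights.
Half the sum of the two ReLU outputs is $u$ if the token is present, and $0$ otherwise.
Half the sum of all hidden outputs is $u$.
\end{proof}

An affine map can now give each token $\tau$ a value $a_\tau+b_\tau u$.
For the coefficients used below, both terms and their sum are floats, so the value is exact.

\begin{definition}
A \defn{program} is a finite set of instructions that includes a start instruction and two further instructions, accept and reject.
Every instruction $I$ other than these two \defn{compares} two distinct coordinates $\alpha_I,\beta_I$ of the final residual vector, and has a successor $\operatorname{next}(I,o)$ for each outcome $o\in\{-1,0,1\}$.
The vocabulary of the program consists of \bos, \sep, the input letters, and the pairs $(I,o)$.
The token \sep{} \defn{executes} the start instruction, and $(I,o)$ executes $\operatorname{next}(I,o)$.
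The stop tokens are those that execute accept or reject.
\end{definition}

An instruction that does not branch has three equal successors.

\begin{lemma}\label{lem:control}
Every program has a logit map and a tie-breaking order with the following property.
Suppose that the current token $\tau$ executes $I$ and is not a stop token, that the final residual vector $z$ contains $e_\tau$, and that all coordinates compared in the program have magnitude at most $8$.
Then the next token is $(I,\sgn(z_{\alpha_I}-z_{\beta_I}))$.
\end{lemma}

\begin{proof}
Give the prompt tokens the logit $-32$, and give $(I',o)$ the logit
\[
 o\,z_{\alpha_{I'}}-o\,z_{\beta_{I'}}-32\cdot[\tau\text{ does not execute }I'].
\]
The bracket is linear in $e_\tau$.
For $I'\ne I$, monotonicity of rounding bounds the computed logit by $-16$.
For $I'=I$, at most two terms are nonzero, so the logit is $o\cdot\fl(z_{\alpha_I}-z_{\beta_I})$.
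Order the tokens with $o=0$ first.
\end{proof}

\subsection{Setting the Weight of the First Token}

It remains to give \bos{} the weight $\theta_h$.
We do this in two ways.
The first adjusts an integer, one token at a time, until the exponential returns the desired float.
The second computes the score directly by normalization.
Full proofs of the next three lemmas are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:dial}
Write $y_J=e^{-Ju/2}$.
Let $\theta\in[15/16,1)$ be a float, and let $J\ge0$ be an integer with $y_J\ge0.9$.
Repeatedly increase $J$ by one if $\exp_p(-Ju/2)>\theta$, and decrease it by one if $\exp_p(-Ju/2)<\theta$.
Equality is reached after at most $4|y_J-\theta|/u$ moves, computed from the initial $J$.
Throughout, $0\le J<2^p$ and $y_J\ge0.9$.
At the end, $|y_J-\theta|\le u$.
\end{lemma}

\begin{proof}[Proof sketch]
A move changes $y_J$ by between $u/4$ and $u/2$, so it cannot jump over the interval on which the exponential must return $\theta$.
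\end{proof}

\begin{lemma}\label{lem:norm}
Let $j\ge1$ be an integer with $ju\le\sqrt u/4$, and let $D\in[1,2^p]$ be a float.
Let $r$ be the second coordinate obtained by normalizing $(\fl(1/D),\fl(ju/D))$.
Then $\exp_p(-r)=1-ju$.
\end{lemma}

\begin{proof}[Proof sketch]
Normalization cancels $D$ up to a relative error of $5u$, and the remaining errors total less than half a gap.
\end{proof}

\begin{lemma}\label{lem:divide}
For every float $D\in[1/2,2^p]$, we have $\fl((1+4u)/D)<\fl((1+6u)/D)$.
\end{lemma}

\begin{proof}[Proof sketch]
After scaling $D$ into $[1,2)$, the quotients are either more than one gap apart or very close to two different floats.
\end{proof}

\subsection{The Simulation}

\begin{theorem}[Simulation]\label{thm:simulation}
For every deterministic multitape Turing machine $M$, there are transformers $\mathcal T_M$ and $\mathcal T'_M$, each with one ReLU sublayer and two soft attention layers, with the following properties.
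Suppose that $M$ halts on an input of length $n$ after $T\ge1$ steps, using at most $S\ge\max(n,1)$ cells on each tape.
\begin{enumerate}
\item[(a)] $\mathcal T_M$ is plain. At every precision $p\ge\log_2S+6$, it gives the answer of $M$ within $2^p+O(n+T)$ tokens.
\item[(b)] $\mathcal T'_M$ uses query normalization. At every precision $p\ge2\log_2S+8$, it gives the answer of $M$ within $O(n+T)$ tokens. If the prompt and these tokens number at most $2^p$, it generates the same tokens with sharp heads.
\end{enumerate}
The implied constants depend only on $M$.
\end{theorem}

\begin{proof}
\emph{Reduction to stacks.}
Represent each tape by two stacks, with the scanned symbol in the finite control, and represent each of these by several binary stacks of equal height \citep{hopcroft1979}.
Encode input letters as bit strings of a fixed positive length.
We regard each input letter as pushing its $i$th bit onto the $i$th stack.
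After $O(n)$ operations to move the input into place, each step of $M$ takes at least one and $O(1)$ operations.
An operation is a push, a pop of a known symbol, or a \emph{read}, which returns the top symbol of a stack, or $0$ if it is empty.
All heights are at most $S$, and $S\le H$ in both (a) and (b).
So the pushes and pops on each stack form a history.

\emph{Architecture for (a).}
Start with the sublayer of Lemma~\ref{lem:unit}.
The first attention layer has one head, whose scores are all zero.
The second has one head for each stack.
Its query is the scalar first-layer output $\co{dial}$ of that stack, and its key is $-1$ at \bos{} and $0$ elsewhere.
The values are as follows.
\begin{center}
\begin{tabular}{cl|cccc}
\toprule
layer & coordinate & \bos & push $\sigma$ & pop $\sigma$ & dial move $\pm1$\\
\midrule
1 & $\co{clock}$ & $1$ & $0$ & $0$ & $0$\\
1 & $\co{target}$ & $1-u$ & $-3u$ & $3u$ & $0$\\
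1 & $\co{dial}$ & $0$ & $0$ & $0$ & $\pm1/2$\\
\midrule
2 & $\co{monitor}$ & $1$ & $0$ & $0$ & $0$\\
2 & $\co{top}$ & $1+6u$ & $(3+\sigma/4)u$ & $-(3+\sigma/4)u$ & $0$\\
2 & $\co{mirror}$ & $1+6u$ & $(3-\sigma/4)u$ & $-(3-\sigma/4)u$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Every row except $\co{clock}$ is repeated for each stack.
The last three columns refer to tokens that perform the stated action for that stack, and all other tokens have value $0$.
Each output is written to its own, previously zero, residual coordinate.
Keys and values thus depend only on the token, and every token other than \bos{} has weight $1$ in every head.

\emph{Program for (a).}
The start instruction compares $\co{clock}$ with $\co{unit}$ and repeats until they are equal.
The program then follows the stack machine.
A push or a pop is one instruction.
A read compares $\co{monitor}$ with $\co{target}$, makes the dial move $+1$ if $\co{monitor}$ is larger and $-1$ if it is smaller, and repeats until they are equal.
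It then returns the outcome of comparing $\co{top}$ with $\co{mirror}$.

\emph{Correctness of (a).}
We argue by induction along the run.
Fix a stack, let $h$ be its height, and let $J$ be the sum of its dial moves.
The invariant is that its operations form a history, that $0\le J<2^p$, and that $y_J\ge0.9$.
The first-layer numerators are then exactly $1$, $\theta_h$, and $J/2$, since all their partial sums are floats.
The first-layer denominator at position $t$ is $D=\min(t+1,2^p)$.

In the second layer, \bos{} has a weight $\omega\in(0,1]$.
Comparing with the sums that start from $0$ and from $1$, monotonicity shows that the denominator $D'$ satisfies
\begin{equation}\label{eq:denominator}
 \min(t,2^p)\le D'\le\min(t+1,2^p).
\end{equation}
The second-layer numerators start in $[0,2]$ and receive summands of magnitude at most $4u$.
Since $\fl(8+4u)=8$, they stay in $[-8,8]$.
Every compared coordinate therefore has magnitude at most $8$ at positions $t\ge1$, and Lemma~\ref{lem:control} applies.

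The prompt ends before position $2^p-1$.
If $D<2^p$, then $1/D\ge u/(1-u)>u(1+u)$, which is the midpoint between $u$ and the next float.
Hence $\co{clock}>\co{unit}$.
If $D=2^p$, the two are equal.
The start instruction thus repeats until position $2^p-1$, with $J=0$.
At every later position, $D=D'=2^p$, so all divisions are exact and
\[
 \co{dial}=Ju/2,\qquad \omega=\exp_p(-Ju/2),\qquad \co{monitor}=\omega u,\qquad \co{target}=\theta_hu .
\]
A read therefore runs the loop of Lemma~\ref{lem:dial} with $\theta=\theta_h$.
The loop preserves the invariant and ends with $\omega=\theta_h$.
By Lemma~\ref{lem:read}, the final comparison returns $\sigma_h$, or $0$ if $h=0$.
So the program follows the stack machine correctly.

Suppose that a stack has had $k$ pushes and pops since its previous read, or since \bos.
At that earlier moment, $y_J$ was within $u$ of the value $\theta_h$ then in force.
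Hence $|y_J-\theta_h|\le(3k+1)u$ now, and the read makes at most $12k+4$ dial moves.
Summing over all reads gives $O(n+T)$ tokens after the initial wait.

\emph{Part (b).}
Remove the initial wait, the dial moves, and the coordinates $\co{target}$, $\co{dial}$, and $\co{monitor}$.
Give each stack a first-layer coordinate $\co{address}$, with value $u$ at \bos, $3u$ at a push, and $-3u$ at a pop.
Its numerator is exactly $ju$, where $j=3h+1$.
The second-layer query is the normalized pair $(\co{clock},\co{address})$, and the key is $(0,-1)$ at \bos{} and $(0,0)$ elsewhere.
Since $j\le4S\le2^{p/2-2}$, Lemma~\ref{lem:norm} gives \bos{} the weight $\theta_h$ at every position.
The bound \eqref{eq:denominator} and the bound on compared coordinates hold as before.
By Lemmas~\ref{lem:read} and~\ref{lem:divide}, a read is now the single comparison of $\co{top}$ with $\co{mirror}$.

Finally, suppose that there are at most $2^p$ positions.
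For the queries that occur, \bos{} raises the denominator from zero.
Every later term adds $1$ to a denominator that is at most $2^p-1$, where the gap to the next float is at most $1$.
So every term increases the denominator, and sharp heads skip nothing.
\end{proof}

For example, $\mathcal T_M$ in binary32 runs $M$ for any number of steps on tapes of $2^{18}$ cells.
The same weights in binary64 provide $2^{47}$ cells.
If $M$ is universal, one transformer serves for all programs.

\begin{remark}
The simulation tolerates each of several common changes.
Subtracting the largest score has no effect, because that score is $0$ at every decoding position.
A fused multiply--add has no effect, because the only inexact product in a numerator is added to zero.
A strict mask, as in the appendix of \citet{nowak2026compositional}, only delays the denominators by one position as far as branching is concerned, because branching instructions carry zero values.
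\end{remark}

\section{Expressivity as a Function of Precision}

\subsection{Space for Soft Attention, Time for Sharp Attention}

\begin{theorem}\label{thm:classes}
For every $s$ as in Definition~\ref{def:classes},
\[
 \Soft[s]=\cls{DSPACE}\bigl(2^{O(s)}\bigr),
 \qquad
 \Sharp[s]=\cls{DTIME}\bigl(2^{O(s)}\bigr).
\]
In particular, $\Soft[\log]=\cls{PSPACE}$ and $\Sharp[\log]=\cls P$.
Two attention layers suffice in both cases.
Plain transformers suffice for soft attention, and query normalization is used for sharp attention.
\end{theorem}

\begin{proof}
For the upper bounds, run the transformer at $p=c\,s(n)$ and keep only its tables and the current token.
By Proposition~\ref{prop:tables}(a), this takes space $2^{O(s(n))}$, and time $2^{O(s(n))}$ per token.
The prompt has at most $2^{s(n)}$ tokens.
For sharp heads, Proposition~\ref{prop:tables}(b) bounds the number of generated tokens by $2^{O(s(n))}$.

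Conversely, a language in $\cls{DSPACE}(2^{O(s)})$ has a halting machine with $S=2^{O(s(n))}$.
Theorem~\ref{thm:simulation}(a) applies to all $p\ge c\,s(n)$ for a suitable $c$.
A language in $\cls{DTIME}(2^{O(s)})$ has a machine for which both $S$ and $T$ are $2^{O(s(n))}$.
For a suitable $c$, all $p\ge c\,s(n)$ then satisfy both conditions of Theorem~\ref{thm:simulation}(b).
\end{proof}

Separating the two language classes at logarithmic precision would separate $\cls P$ from $\cls{PSPACE}$.
The lengths of terminating runs can be separated unconditionally.

\begin{corollary}
There is a plain transformer with soft heads that, at every precision $p$, has a prompt on which it stops after at least $2^{2^{p-7}}$ tokens.
Every transformer with sharp heads either stops within $2^{O(p)}$ generated tokens or never stops.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:simulation}(a) to a machine that counts to $2^n$ on $n+2$ cells, with $n=2^{p-7}$.
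Every machine step costs at least one token.
The second claim is Proposition~\ref{prop:tables}(b).
\end{proof}

\subsection{The Precision Threshold}

Below logarithmic precision, the transformer loses information while it reads the prompt.
The next lemma makes the aperiodicity argument of \citet{nowak2026compositional} quantitative for one repeated summand, independently of the exponent range.
Its full proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:stagnation}
For all floats $x_0$ and $y$, the sequence $x_{i+1}=\fl(x_i+y)$ is constant from index $2^{p+4}$ on.
\end{lemma}

\begin{proof}[Proof sketch]
The sequence moves only while $|x_i|\le2|y|/u$, and each move but the last covers at least $|y|/2$.
\end{proof}

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] For every language in $\cls{DSPACE}(n)$, one plain transformer with two soft attention layers decides all inputs of length $n\ge2$ at every precision $p\ge\log_2n+7$.
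\item[(b)] If $p<\log_2n-\log_2L-5$, no transformer with $L\ge1$ soft or sharp attention layers decides the parity of the number of ones on all of $\{0,1\}^n$. This holds even if its width and weights depend on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), tape compression gives a machine with $S\le n+2\le2n$. Apply Theorem~\ref{thm:simulation}(a).

For (b), put $R=2^{p+4}$, and consider a run of one letter that follows an arbitrary prefix.
By \textbf P, the first attention layer receives the same input at every position of the run.
For each query, every scalar accumulator then receives a constant summand.
By Lemma~\ref{lem:stagnation}, the tables of this layer are constant from the $R$th position of the run on.
This also holds for sharp heads, whose entries stop changing when their denominators do.
From there on, the second attention layer receives a constant input.
By induction, all tables are constant from the $m$th position on, where $m=LR$.

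The hypothesis gives $n\ge2m+1$.
Hence $1^m0^{n-m}$ and $1^{m+1}0^{n-m-1}$ both leave the same tables as $1^m0^m$.
The transformer continues identically after them, although their parities differ.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
\toprule
Attention & Precision & Languages decided\\
\midrule
soft or sharp, $L$ layers & $<\log_2n-\log_2L-5$ & not parity\\
soft & $\ge\log_2n+7$ & all of $\cls{DSPACE}(n)$\\
sharp & $O(\log n)$ & exactly $\cls P$\\
soft & $O(\log n)$ & exactly $\cls{PSPACE}$\\
sharp & $n^{O(1)}$ & exactly $\cls{EXP}$\\
soft & $n^{O(1)}$ & exactly $\cls{EXPSPACE}$\\
\bottomrule
\end{tabular}
\caption{Results under \textbf F, \textbf M, \textbf P, \textbf E, and \textbf G, for fixed weights and a chain of thought of unrestricted length. The lower bounds for sharp attention use query normalization.}
\end{table}

\subsection{The Role of Evaluation Order and Depth}

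\begin{definition}
Consider token sequences in which \bos{} occurs exactly once, at the start.
Two of them are equivalent at precision $p$ if the transformer picks the same next token after every common nonempty continuation without \bos.
The \defn{memory} of the transformer is the binary logarithm of the number of equivalence classes.
\end{definition}

Any implementation that reads tokens one at a time and reproduces greedy decoding exactly needs at least this many bits of state.

\begin{theorem}\label{thm:memory}
Every transformer has memory $2^{O(p)}$, and every transformer with one attention layer has memory $O(p)$.
There is a plain transformer with two soft attention layers whose memory is at least $2^{p-8}$.
If the \bos{} term is moved to the end of each attention sum, the memory of that same transformer is $O(p)$.
\end{theorem}

\begin{proof}
The first bound is Proposition~\ref{prop:tables}(a).
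With one attention layer, the query depends only on the current token, so at most $|V|$ entries of each table are ever read.

Let $M$ decide binary palindromes on $n+2$ cells, and put $n=2^{p-7}$.
Take distinct words $w,w'$ of length $n/2$, and continue both by the reversal of $w$ and then \sep.
The transformer $\mathcal T_M$ accepts in the first case and rejects in the second.
The first difference between the generated tokens shows that $\bos\,w$ and $\bos\,w'$ are inequivalent.
So the memory is at least $n/2=2^{p-8}$.

In $\mathcal T_M$, each token other than \bos{} has weight $1$ and a value that depends only on the token.
If \bos{} is added last, the sums over the other tokens do not depend on the query.
These sums are a fixed number of floats, and they determine all future behavior.
\end{proof}

The exponential size of the query-indexed table is therefore unavoidable, and two attention layers are necessary for Theorem~\ref{thm:simulation}.
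If the attention sums of $\mathcal T_M$ were exact, its output would depend only on the current token and on the number of occurrences of each token.
The order of the symbols on its tapes is held entirely in rounding errors.

\section{Related Work}

We build on \citet{nowak2026compositional}, who extend their algebraic treatment of recurrent models \citep{nowak2026algebraic} to attention.
The query-indexed table, the two attention types, and the idea of changing a numerator under a saturated denominator are theirs.
Their witness is a three-element flip-flop in one accumulator, whereas our stack is spread over exponentially many entries of the table.
\citet{li2025characterizing} obtain the $\mathcal R$-trivial class for a different fixed-precision semantics, and \citet{li2027rotary} extend the fixed-precision picture to rotary embeddings.
\citet{guo2026copying} use the stagnation of repeated addition to show failures of copying.
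Theorem~\ref{thm:threshold}(b) rests on the same mechanism, and what is new there is that part (a) matches it up to an additive constant.

Simulations of Turing machines by chain of thought go back to \citet{perez2021}.
\citet{merrill2024} characterize $\cls P$ using averaging hard attention and precision logarithmic in the total sequence length.
We borrow from these works the use of tokens as transitions, and from the latter the use of normalization to cancel an attention denominator.
\citet{li2024chain} simulate circuits at constant precision, with logarithmic width and positional embeddings that describe the circuit.
\citet{jiang2025} prove Turing completeness for softmax attention through counter machines, with relative positional encodings for general inputs.
\citet{brosamle2026low} use low-precision softmax with logarithmically growing width and depth.

Earlier simulations whose resources depend on space alone add a mechanism for discarding or superseding old content.
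Examples are a sliding window with relative positions \citep{li2025constant}, an erasure rule \citep{yang2025pencil}, summarization \citep{brosamle2026low}, and attention to the latest exact match \citep{brosamle2026latest}.
Theorem~\ref{thm:simulation} needs none of these.
We know of no earlier polynomial-overhead simulation by softmax attention in which the weights and temperature are fixed and no positional information is supplied.

Computing with rounding error is an older idea.
\citet{foerster2017} and \citet{murphy2023} obtain nonlinear behavior from nominally linear floating-point operations, and \citet{park2026} use non-associativity to let attention detect the order of distinct tokens.
We have not seen the stack of Lemma~\ref{lem:stack} elsewhere.

\section{Discussion}

The table of a floating-point head can serve as a working memory of size exponential in the precision.
Under soft attention, a pop undoes a push, so this memory can be reused without limit.
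Under sharp attention, an entry never returns to an earlier value, so the size of the table bounds the running time.
The same contrast is familiar from write-once storage, where polynomial space yields only polynomial time \citep{irani1992}.
The star-free bound of \citet{nowak2026compositional} is consistent with all of this, since it concerns arbitrarily long prompts at one precision.
At fixed depth, Theorem~\ref{thm:threshold} places the onset of its obstruction to parity at prompts of length $\Theta(2^p)$.

These results concern what can be represented, and they give no evidence that training finds such weights.
The logit gaps in our constructions are exponentially small in $p$, so greedy decoding is essential to them.
Kernels that sum in tiles or trees fall outside assumption \textbf E, and Theorem~\ref{thm:memory} shows that even a small change of order can matter.
We leave open whether sharp attention reaches $\cls P$ without normalization, and whether a fixed transformer can maintain such a stack under sampling.

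\appendix

\section{Proofs of the Rounding Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dial}]
If $J\ge0$ and $y_J\ge0.9$, then $Ju/2<1/8$.
So $J<2^p$, and $-Ju/2$ is a float to which \eqref{eq:exp} applies.
Write $\omega_J=\exp_p(-Ju/2)$.
For such $J$,
\begin{equation}\label{eq:step}
 u/4<y_J-y_{J+1}=y_J(1-e^{-u/2})<u/2 .
\end{equation}
The neighbors of $\theta$ are $\theta\pm u$, and $1/4+1/8<1/2$.
Hence \eqref{eq:exp} gives
\begin{equation}\label{eq:sides}
 y_J\le\theta+u/4\ \Longrightarrow\ \omega_J\le\theta,
 \qquad
 y_J\ge\theta-u/4\ \Longrightarrow\ \omega_J\ge\theta .
\end{equation}

If $\omega_J>\theta$, then $y_J>\theta+u/4$.
By \eqref{eq:step}, $y_{J+1}>\theta-u/4>0.9$, so $\omega_{J+1}\ge\theta$.
If $\omega_J<\theta$, then $y_J<\theta-u/4<1$, so $J\ge1$.
By \eqref{eq:step}, $y_{J-1}<\theta+u/4$, so $\omega_{J-1}\le\theta$.
The invariants are thus preserved, and the direction never reverses.
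All moves start on the same side of $\theta$, at distance more than $u/4$ from it, and each advances by more than $u/4$.
This gives the bound on their number.
At the end, $\omega_J=\theta$, so $|y_J-\theta|\le u/2+u/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
All numbers below lie in the normal range, and each $\delta_i$ has magnitude at most $u$.
The two coordinates are $a=(1+\delta_1)/D$ and $b=ju(1+\delta_2)/D$.
Since $(ju)^2\le u/16$,
\[
 \frac{\fl(b^2)}{\fl(a^2)}\le\frac u{16}\Bigl(\frac{1+u}{1-u}\Bigr)^3<\frac u2 .
\]
So $\fl(b^2)$ is less than half the gap above $\fl(a^2)$, and the computed sum of squares is $\fl(a^2)=a^2(1+\delta_3)$.
Rounding the square root and the quotient gives
\[
 r=ju\cdot\frac{(1+\delta_2)(1+\delta_5)}{(1+\delta_1)(1+\delta_3)^{1/2}(1+\delta_4)}=ju(1+\eta),
 \qquad|\eta|\le5u,
\]
where we used $u\le2^{-8}$.
As $ju\le1/64$,
\[
 |e^{-r}-(1-ju)|\le|r-ju|+\frac{r^2}2\le\frac{5u}{64}+\frac u{32}(1+5u)^2<\frac u8 .
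\]
By \eqref{eq:exp}, $\exp_p(-r)$ is the rounding of a number within $u/4$ of $1-ju$.
The latter is a float whose neighbors are at distance $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:divide}]
Scaling by a power of two, we may assume $1\le D<2$.
If $D\ge1+6u$, both quotients lie in $(1/2,1]$, where rounding moves a number by at most $u/2$.
They differ by $2u/D>u$, so they round to different floats.
Otherwise $D\in\{1,1+2u,1+4u\}$.
For $N\in\{1+4u,1+6u\}$,
\[
 \frac ND=1+(N-D)-\frac{(N-D)(D-1)}D .
\]
The number $1+(N-D)$ is a float by \eqref{eq:grid}, and the last fraction lies between $0$ and $24u^2<u/2$.
Hence $\fl(N/D)=1+N-D$, which is strictly increasing in $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stagnation}]
The case $y=0$ is trivial, and by symmetry we may assume $y>0$.
The sequence is nondecreasing, and it is constant from the first step that does not change it.

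Consider a step from $x$ to $x'=\fl(x+y)>x$.
Then $y$ is at least half the gap above $x$.
So $y\ge u|x|/2$, that is, $|x|\le2y/u$.

Suppose also that $x'$ is not the largest float.
Then $x+y-x'$ is at most half the gap above $x'$.
This is at most the gap below $x'$, which is at most $x'-x$.
Hence $x'-x\ge y/2$.

The starting points of the steps that change the sequence thus lie in an interval of length $4y/u$, and consecutive ones are at least $y/2$ apart.
There are at most $8/u+1\le2^{p+4}$ of them.
\end{proof}

\end{document}
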